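\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathrm{KL}}(\hat\rho_1\|\rho_1)}
\newcommand{\jx}{\langle x\rangle}

\title{Optimal KL Control for Non-Equilibrium Transport Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Non-Equilibrium Transport Sampler (NETS) learns a drift for annealed Langevin dynamics by minimizing a physics-informed neural network (PINN) loss $L$. Albergo and Vanden-Eijnden bounded the Kullback-Leibler (KL) error of its walkers by $\sqrt{2L+2\delta}$, where $\delta$ is the unknown error of the learned free energy. We show that if the loss is evaluated with a $1:2$ mixture of uniform and importance weights on the same walkers, then the error is at most $L/2$. This holds in every dimension and for every diffusion coefficient, with no mixing assumption and no $\delta$. The constant $1/2$ is optimal, and no other ratio attains it. With either kind of weight alone, the loss can tend to zero while the error diverges. We also find the optimal rate for the original loss with the exact free energy. For potentials with regular growth of order $|x|^p$, $p\ge2$, the worst-case error is exactly $\sqrt L$ without diffusion, and is of order $\sqrt L/\log^{1-1/p}(1/L)$ with any positive diffusion.
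\end{abstract}

\section{Introduction}

This paper asks how accurate a learned sampler must be once its training loss is small. We study this question for NETS \cite{nets}, which targets a density $\rho_1\propto e^{-U_1}$ on $\R^d$ by driving walkers along a path of densities $\rho_t$. The walkers follow annealed Langevin dynamics with a learned drift $\hat b_t$, and they carry Jarzynski weights that correct for the error in this drift. The drift is trained, together with an estimate $\hat F_t$ of the free energy $F_t$, on the mean squared residual of a continuity equation.

The guarantee for this procedure is \cite[Proposition 5]{nets}. If $\hat\rho_t$ is the law of the walkers and $L_0$ is the loss averaged over $\hat\rho_t$, then
\begin{equation}\label{eq:old}
\KL\le\sqrt{L_0[\hat b,F]},\qquad \KL\le\sqrt{2L_0[\hat b,\hat F]+2\delta},
\end{equation}
where $\delta=\int_0^1|\partial_t\hat F_t-\partial_tF_t|^2dt$. This leaves three gaps. The bounds have a square root, although the loss and the divergence are both quadratic in a small perturbation of the exact drift. They involve the true free energy, which is unknown. They also show no gain from diffusion, although a gain is observed in practice.

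We close these gaps with the following \textbf{main contributions}:
\begin{itemize}
\item We prove $\KL\le\frac12L_{2/3}[\hat b,\hat F]$ for every $\hat F$, where $L_\theta$ is the PINN loss averaged over $(1-\theta)\hat\rho_t+\theta\rho_t$ (Proposition~\ref{prop:main}). Estimating this loss needs no extra simulation. The constant is optimal, as is its improvement under a log-Sobolev inequality (Proposition~\ref{prop:lsi}).
\item For the unchanged loss $L_0[\hat b,F]$, we show that diffusion improves the rate in \eqref{eq:old} (Proposition~\ref{prop:upper}). We prove a matching lower bound on every path with regular tails (Proposition~\ref{prop:modulus}). In particular, no power above $1/2$ is possible for that loss.
\item We show that, with a learned free energy, $L_\theta$ controls the KL divergence if and only if $0<\theta<1$ (Propositions~\ref{prop:main} and~\ref{prop:ends}). The two excluded cases are the loss in \eqref{eq:old} and the loss in the training algorithm of \cite{nets}.
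\end{itemize}

\subsection{Related work}

\paragraph{Sampling with learned transport.}
Adding a drift to Jarzynski's equality is due to Vaikuntanathan and Jarzynski \cite{vj08}, who also showed that the dissipated work bounds the KL divergence from equilibrium \cite{vj09}. The drift is learned from a path-space divergence in \cite{vargas} and from the PINN loss in \cite{mate,tian,fan,chem,nets}. The closest result to ours is \eqref{eq:old}. It is still the guarantee invoked in recent work \cite{chenliu}, and we know of no stronger KL bound at the same generality.

\paragraph{Error bounds under additional assumptions.}
The Wasserstein bound of \cite{fan} is exponential in the Lipschitz constant of the drift, and the PINN bounds of \cite{shi} depend on continuity constants of the network. For positive diffusion $\eps$, the opposite divergence $D_{\mathrm{KL}}(\rho_1\|\hat\rho_1)$ is bounded by a squared drift error divided by $\eps$ \cite{abv,guo}. Converting that error into a residual costs a Poincar\'e constant (compare \cite{chem}), which can be exponentially large for multimodal targets. Tracking bounds under log-Sobolev inequalities appear in \cite{nitanda,xin}. None of these constants enters Proposition~\ref{prop:main}, which also covers $\eps=0$. For generative flows on graphs, Brunswic \cite{brunswic} shows that certain ratio losses do not bound the sampling error. Proposition~\ref{prop:ends} is a negative result of a similar kind.

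\paragraph{Origins of the techniques.}
Bounding a rate of change by Cauchy-Schwarz and a Fisher information is the method of thermodynamic speed limits \cite{ito}. We combine it with the scalar inequality in Kemperman's proof of Pinsker's inequality \cite{kemperman}. The mixture of sampling densities is reminiscent of defensive importance sampling \cite{hesterberg}. The gain from diffusion uses Nash's argument \cite{nash} and Wang's super-Poincar\'e inequalities \cite{wang}. Our lower bounds build on the observation that mass can appear along an annealing path in regions the samples do not visit \cite{mate,chem}.

\section{Methods}\label{sec:methods}

\subsection{Setup and notations}

Write $\jx=(1+|x|^2)^{1/2}$. Let $U_t(x)$ be smooth on $[0,1]\times\R^d$ with $x\cdot\nabla U_t(x)\ge-C\jx^2$. Let $\rho_t=e^{-U_t+F_t}$ be the associated probability density, and assume $F\in C^1$. A drift $\hat b$ is \emph{admissible} if it is smooth and $\sup_{t,x}|\hat b_t(x)|/\jx<\infty$. These conditions are qualitative, and their constants appear in none of our bounds. Given a continuous $\eps_t\ge0$, the walkers and their log-weights solve
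\begin{align}
dX_t&=\big(\hat b_t-\eps_t\nabla U_t\big)(X_t)\,dt+\sqrt{2\eps_t}\,dW_t, & X_0&\sim\rho_0,\label{eq:X}\\
dA_t&=\big(\nabla\cdot\hat b_t-\hat b_t\cdot\nabla U_t-\partial_tU_t\big)(X_t)\,dt, & A_0&=0.\label{eq:A}
\end{align}
We use the escorted Jarzynski equality (\cite{vj08,vargas} and \cite[Proposition 3]{nets}). It states that $w_t=e^{A_t+F_t-F_0}$ satisfies, for every measurable $\phi\ge0$,
\begin{equation}\label{eq:jar}
\E[w_t\phi(X_t)]=\int\phi\,\rho_t\,dx .
\end{equation}
The growth conditions exclude explosion both for \eqref{eq:X} and for the reversed protocol, in which $\hat b$ changes sign. This is what is needed to pass from paths confined to a ball to \eqref{eq:jar}. Note that $w_t=e^{A_t}/\E[e^{A_t}]$. Also, $X_t$ has a density $\hat\rho_t$, and
\begin{equation}\label{eq:cond}
\E[w_t\,|\,X_t]=1/h_t(X_t),\qquad h_t=\hat\rho_t/\rho_t .
\end{equation}

Given $\hat F\in C^1([0,1])$, the residual is
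\[
\hat r_t=\nabla\cdot\hat b_t-\hat b_t\cdot\nabla U_t-\partial_tU_t+\partial_t\hat F_t .
\]
We denote it by $r_t$ when $\hat F=F$, so that
\begin{equation}\label{eq:r}
r_t\rho_t=\partial_t\rho_t+\nabla\cdot(\hat b_t\rho_t),\qquad \log w_t=\int_0^tr_s(X_s)\,ds .
\end{equation}
The PINN objective of \cite{nets} may be averaged over any positive density. For $\theta\in[0,1]$ we set
\begin{equation}\label{eq:loss}
L_\theta[\hat b,\hat F]=\int_0^1\!\!\int|\hat r_t|^2\big((1-\theta)\hat\rho_t+\theta\rho_t\big)dx\,dt
=\int_0^1\E\big[(1-\theta+\theta w_t)|\hat r_t(X_t)|^2\big]dt .
\end{equation}
The bound \eqref{eq:old} concerns $L_0$, while Algorithm 1 of \cite{nets} trains on $L_1$.

\subsection{Linear KL control via a mixed PINN objective}

Let $K_t=-\E[\log w_t]$ be the mean dissipated work. Its derivative is $-\E[r_t(X_t)]$, and applying Cauchy-Schwarz at this point gives \eqref{eq:old}. However, $\E[w_t]=1$ and $\E[w_tr_t(X_t)]=0$, so we also have
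\[
\dot K_t=\E\big[(w_t-1)\,\hat r_t(X_t)\big].
\]
The true free energy has disappeared from the residual, and the factor $w_t-1$ is small when $K_t$ is. This leads to our main result.

\begin{proposition}[Linear KL control]\label{prop:main}
For every admissible $\hat b$, every $\hat F$, and every $\eps_t\ge0$,
\begin{equation}\label{eq:main}
\KL\le K_1\le\tfrac12\,L_{2/3}[\hat b,\hat F].
\end{equation}
Moreover,
\begin{equation}\label{eq:main2}
K_1\le\tfrac14L_1[\hat b,\hat F]+\tfrac1\pi\sqrt{L_0[\hat b,\hat F]\,L_1[\hat b,\hat F]},
\end{equation}
so a universal bound $\KL\le C_\theta L_\theta[\hat b,\hat F]$ holds for each $\theta\in(0,1)$. Any such bound has $C_\theta\ge\frac12$, with strict inequality unless $\theta=\frac23$.
\end{proposition}

The proof is in Appendix~\ref{app:main}. Since $K_1=\E[w_1-1-\log w_1]$, the proposition also bounds the deviation of the weights from $1$.

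\begin{remark}
Because $r_t$ has mean zero under $\rho_t$, we have $L_1[\hat b,\hat F]=L_1[\hat b,F]+\delta$. One can therefore remove $\delta$ from \eqref{eq:old} directly and obtain $\KL\le2\sqrt{L_{1/2}}$. To guarantee a KL error $\eta$, that bound requires a loss of order $\eta^2$. By \eqref{eq:main}, a loss of $2\eta$ is enough.
\end{remark}

\subsection{The gain from diffusion}

In the rest of Section~\ref{sec:methods}, $\eps_t=\eps$ is constant. Functional inequalities are understood for all locally Lipschitz $f\in L^2(\rho_t)$. We say that $\rho_t$ satisfies $\mathrm{LSI}(\lambda)$ if $\mathrm{Ent}_{\rho_t}(f^2)\le\frac2\lambda\int|\nabla f|^2\rho_t$.

\begin{proposition}[Linear KL control with mixing]\label{prop:lsi}
If $\eps>0$ and every $\rho_t$ satisfies $\mathrm{LSI}(\lambda)$, then for every admissible $\hat b$ and every $\hat F$,
\begin{equation}\label{eq:lsi}
\KL\le\frac{1-e^{-2\lambda\eps}}{4\lambda\eps}\,L_{2/3}[\hat b,\hat F].
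\end{equation}
The constant is optimal for every $\lambda,\eps>0$.
\end{proposition}

For the loss in \eqref{eq:old}, diffusion improves the rate itself. The region where the walkers are in excess contributes at most $\frac12L_0[\hat b,F]$ to the divergence. A contribution of order $\sqrt{L_0}$ must therefore come from a small region that is depleted of walkers, and diffusion refills small regions quickly. This last property is expressed by the super-Poincar\'e inequality
\begin{equation}\label{eq:sp}
\int f^2\rho_t\le s\int|\nabla f|^2\rho_t+\beta\Big(\int|f|\rho_t\Big)^2 .
\end{equation}

\begin{proposition}[Improved control by the unweighted objective]\label{prop:upper}
Let $\eps>0$, let $\hat b$ be admissible, and put $L=L_0[\hat b,F]$. If \eqref{eq:sp} holds with constants $s,\beta>0$ for all $t\in[\frac12,1]$, then
\begin{equation}\label{eq:upper}
\KL\le\big(\beta+\tfrac12\big)L+\sqrt{sL/\eps}.
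\end{equation}
In particular, if $\rho_t$ satisfies $\mathrm{LSI}(\lambda)$ for $t\in[\frac12,1]$ and $0<L\le1$, then
\begin{equation}\label{eq:upperlsi}
\KL\le\sqrt{\frac{2L}{\lambda\eps M}}+\frac{\sqrt L}{M}+\frac L2,\qquad M=1+\tfrac12\log(1/L).
\end{equation}
\end{proposition}

Both propositions are proven in Appendix~\ref{app:diff}.

\subsection{The optimal rate for the unweighted objective}

Fix the path $U_t$. The best possible replacement for the square root in \eqref{eq:old} is
\[
\omega_\eps(L)=\sup\big\{\KL:\ \hat b\text{ admissible},\ L_0[\hat b,F]\le L\big\}.
\]
For $p\ge2$, we say that the path has \emph{tails of order $p$} if every derivative of $U$ in $(t,x)$ grows at most polynomially and, for some $\kappa,C>0$ and all $(t,x)$,
\begin{equation}\label{eq:tails}
x\cdot\nabla U_t\ge\kappa|x|^p-C,\qquad |\partial_tU_t|+\jx|\nabla U_t|+\jx^2|\nabla^2U_t|\le C\jx^p .
\end{equation}
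No convexity is required. Smooth paths of Gaussian mixtures with positive weights and a common covariance have $p=2$. Lattice $\varphi^4$ models with positive quartic coupling have $p=4$.

\begin{proposition}[Optimal rate]\label{prop:modulus}
Suppose that the path has tails of order $p$. Then $\omega_0(L)=\sqrt L$ for all $L>0$. Furthermore, there are $\kappa,C>0$, depending only on the path, such that for every $\eps>0$ and all $L>0$ below a threshold depending on $\eps$ and the path,
\begin{equation}\label{eq:modulus}
\frac{\kappa}{\sqrt{1+\eps}}\,\frac{\sqrt L}{\log^{1-1/p}(1/L)}\le\omega_\eps(L)\le\frac{C}{\sqrt\eps}\,\frac{\sqrt L}{\log^{1-1/p}(1/L)} .
\end{equation}
\end{proposition}

The upper bound uses \eqref{eq:tails} only for $t\ge\frac12$, so it also covers linear interpolation from a Gaussian to a $\varphi^4$ model.

\subsection{Both kinds of weights are needed}

With a learned free energy, neither endpoint of the family \eqref{eq:loss} gives any bound.

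\begin{proposition}[No KL control for $\theta\in\{0,1\}$]\label{prop:ends}
Suppose that the path has tails of order $p$, and let $\eps\ge0$ and $\theta\in\{0,1\}$. There is a sequence of pairs $(\hat b,\hat F)$, with $\hat b$ admissible, along which
\[
L_\theta[\hat b,\hat F]\to0\qquad\text{and}\qquad\KL\to\infty .
\]
For $\theta=1$ one can take $\hat F=F$.
\end{proposition}

Thus $\delta$ cannot simply be deleted from \eqref{eq:old}, and $L_0$ cannot be replaced there by $L_1$, even on a Gaussian path. Propositions~\ref{prop:modulus} and~\ref{prop:ends} are proven in Appendix~\ref{app:lower}. The drifts constructed there have large growth constants, so better bounds may hold on restricted classes of drifts.

\section{Extensions and Generalizations}

The proofs of \eqref{eq:main} and \eqref{eq:main2} use the dynamics only through \eqref{eq:jar} and the expression of $\log w_t$ as a time integral of the residual. Both bounds therefore hold, with the same constants, for any sampler with these two properties. This includes inertial NETS and multimarginal NETS along each path \cite[Section 3]{nets}. It also includes the discrete-state sampler LEAPS \cite{leaps}, with its own residual.

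\section{Implementation}

Take $N$ independent walkers $(X^i_t,A^i_t)$. The empirical version of $L_{2/3}$ is
\[
L^N=\int_0^1\sum_{i=1}^N\Big(\frac1{3N}+\frac23\,\frac{e^{A^i_t}}{\sum_je^{A^j_t}}\Big)|\hat r_t(X^i_t)|^2\,dt .
\]
It differs from the estimator in \cite{nets} only in the coefficients of the sum. Self-normalization makes $L^N$ biased. The next result bounds the effect of this by the bias of the usual free energy estimator $F_1^N=F_0-\log\big(N^{-1}\sum_ie^{A^i_1}\big)$.

\begin{proposition}[Finite population]\label{prop:finite}
If $L_0[\hat b,\hat F]<\infty$, then for every $N$,
\[
\KL\le\tfrac12\E[L^N]+\big(\E[F^N_1]-F_1\big),
\]
and the last term tends to zero as $N\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:main}. We do not claim that this convergence is uniform in $\hat b$. As with \eqref{eq:old}, all our statements concern the continuous-time dynamics.

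\appendix
\section{Appendix}

We write $\varphi(w)=w-1-\log w$. We fix a smooth, radially non-increasing cutoff $\chi$ that equals $1$ on $\{|x|\le1\}$ and $0$ on $\{|x|\ge2\}$, and we set $\chi_R(x)=\chi(x/R)$.

\subsection{Proofs of Propositions~\ref{prop:main} and~\ref{prop:finite}}\label{app:main}

We need two elementary facts. The first is Kemperman's inequality,
\begin{equation}\label{eq:kemp}
\frac{(w-1)^2}{\frac13+\frac23w}\le2\varphi(w),\qquad w>0 .
\end{equation}
It holds because the right side minus the left side vanishes at $w=1$ and has derivative $2(w-1)^3/\big(w(1+2w)^2\big)$.

The second concerns an absolutely continuous $y\ge0$ with $y_0=0$:
\begin{equation}\label{eq:ode}
\dot y\le-2\mu y+\sqrt{2y\,\ell(t)}\ \text{ a.e.}\quad\Longrightarrow\quad
y_1\le\frac12\int_0^1e^{-2\mu(1-t)}dt\int_0^1\ell(t)\,dt .
\end{equation}
Indeed, for $\eta>0$ the derivative of $(2e^{2\mu t}y_t+\eta)^{1/2}$ is at most $e^{\mu t}\sqrt{\ell(t)}$. Integrate, let $\eta\to0$, and apply Cauchy-Schwarz.

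\begin{lemma}\label{lem:abstract}
On any probability space, let $(q_t)_{t\in[0,1]}$ be a measurable process and $\gamma_t$ a bounded measurable deterministic function. Suppose that $w_t=\exp\int_0^t(q_s+\gamma_s)ds$ has mean one for all $t$. Put $\ell_\theta(t)=\E[(1-\theta+\theta w_t)q_t^2]$ and $L_\theta=\int_0^1\ell_\theta$, and assume $L_0,L_1<\infty$. Then $K_t=-\E[\log w_t]$ satisfies
\[
K_1\le\tfrac12L_{2/3},\qquad K_1\le\tfrac14L_1+\tfrac1\pi\sqrt{L_0L_1}.
\]
\end{lemma}

\begin{proof}
Let $\bar q=q+\gamma$. By Cauchy-Schwarz, $\int_0^1\E[(1+w_t)|\bar q_t|]dt<\infty$. Taking expectations in $w_t=1+\int_0^tw_s\bar q_s\,ds$ shows that $\E[w_t\bar q_t]=0$ for a.e.\ $t$. Also, $K$ is absolutely continuous, $K_t=\E[\varphi(w_t)]\ge0$, and for a.e.\ $t$,
\begin{equation}\label{eq:Kdot}
\dot K_t=-\E[\bar q_t]=\E[(w_t-1)\bar q_t]=\E[(w_t-1)q_t].
\end{equation}
By Cauchy-Schwarz and \eqref{eq:kemp},
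\begin{equation}\label{eq:cs}
\E[(w_t-1)q_t]\le\Big(\E\frac{(w_t-1)^2}{\frac13+\frac23w_t}\Big)^{1/2}\sqrt{\ell_{2/3}(t)}\le\sqrt{2\,\E[\varphi(w_t)]\,\ell_{2/3}(t)} .
\end{equation}
The first bound follows from \eqref{eq:ode} with $\mu=0$.

For the second bound, note that $\bar q_t$ is $q_t$ centered under the probability measure $w_t\,d\PP$. Hence $\E[w_t\bar q_t^2]\le\ell_1(t)$. Minkowski's inequality applied to $\sqrt{w_t}-1=\frac12\int_0^t\sqrt{w_s}\,\bar q_s\,ds$ gives
\[
\|\sqrt{w_t}-1\|_{L^2(\PP)}\le\tfrac12S_t,\qquad S_t=\int_0^t\sqrt{\ell_1(s)}\,ds .
\]
Factoring $w-1=(\sqrt w-1)(\sqrt w+1)$ in \eqref{eq:Kdot} yields $\dot K\le\frac12S\,(\dot S+\sqrt{\ell_0})$. The first term integrates to $S_1^2/4\le L_1/4$. Since $S_0=0$, Wirtinger's inequality gives $\|S\|_{L^2(0,1)}\le\frac2\pi\|\dot S\|_{L^2(0,1)}$. So the second term integrates to at most $\frac1\pi\sqrt{L_0L_1}$.
\end{proof}

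\begin{proof}[Proof of Proposition~\ref{prop:main}]
By \eqref{eq:cond} and Jensen's inequality,
\begin{equation}\label{eq:dpi}
\KL=\E[\varphi(1/h_1(X_1))]\le\E[\varphi(w_1)]=K_1 .
\end{equation}
We may assume that $L_0$ and $L_1$ are finite. Apply Lemma~\ref{lem:abstract} with $q_t=\hat r_t(X_t)$ and $\gamma_t=\partial_tF_t-\partial_t\hat F_t$ to get \eqref{eq:main} and \eqref{eq:main2}. The existence of $C_\theta$ follows from $L_0\le L_\theta/(1-\theta)$ and $L_1\le L_\theta/\theta$.

For optimality, take $d=1$, $U_t=\frac12(1-at)x^2$ with $|a|<1$, $\hat b=0$, $\eps=0$, and $\hat F=F$. Then $\hat\rho_t=N(0,1)$ and $r_t=\frac a2\big(x^2-(1-at)^{-1}\big)$. Therefore
\begin{gather*}
\KL=\frac{-a-\log(1-a)}2=\frac{a^2}4+\frac{a^3}6+O(a^4),\\
L_0=\frac{a^2}2+O(a^4),\qquad L_1=\frac{a^2}{2(1-a)} .
\end{gather*}
Letting $a\to0$ gives $C_\theta\ge\frac12$. Moreover,
\[
\KL-\tfrac12L_\theta=\big(\tfrac16-\tfrac\theta4\big)a^3+O(a^4).
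\]
Unless $\theta=\frac23$, this is positive for small $a$ of the appropriate sign.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $\bar w_t=N^{-1}\sum_iw^i_t$. Fix a realization of the walkers and give $\{1,\dots,N\}$ the uniform measure. Apply Lemma~\ref{lem:abstract} on this space, with $q_t(i)=\hat r_t(X^i_t)$ and weights $w^i_t/\bar w_t$. It gives
\[
\log\bar w_1-\frac1N\sum_i\log w^i_1\le\tfrac12L^N .
\]
Since $L_0<\infty$, the variables $\log w_1^i$ are integrable. Take expectations, and use \eqref{eq:dpi} and $F_1^N-F_1=-\log\bar w_1$ to get the inequality.

As $N\to\infty$, $\bar w_1\to1$ almost surely. The variables $(-\log\bar w_1)_+\le N^{-1}\sum_i|\log w_1^i|$ are uniformly integrable. Hence $0\le\E[-\log\bar w_1]\le\E[(-\log\bar w_1)_+]\to0$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:lsi} and~\ref{prop:upper}}\label{app:diff}

Let $\G=\eps\Delta+(\hat b_t-\eps\nabla U_t)\cdot\nabla$ be the generator of \eqref{eq:X}. In this subsection $\eps>0$, so $\hat\rho$ is smooth and positive by local parabolic regularity and the strong maximum principle. For a function $k\ge0$, define
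\[
\Phi_k(h)=\int_1^h(h-u)k(u)\,du\ge0,\qquad\Theta_k(h)=\int_0^hu\,k(u)\,du .
\]

\begin{lemma}[Entropy balance]\label{lem:balance}
Assume $\int_0^1\E|r_t(X_t)|dt<\infty$, and let $k(u)=1/u$ or $k(u)=2\cdot\mathbf 1_{\{u<1\}}$. Then $t\mapsto\int\Phi_k(h_t)\rho_t$ is absolutely continuous, and for a.e.\ $t$,
\[
\frac{d}{dt}\int\Phi_k(h_t)\rho_t=-\eps\int k(h_t)|\nabla h_t|^2\rho_t-\int r_t\,\Theta_k(h_t)\rho_t .
\]
\end{lemma}

\begin{proof}
We have $\partial_t\hat\rho=\G^*\hat\rho$ and, by \eqref{eq:r}, $\partial_t\rho=\G^*\rho+r\rho$. Hence
\[
\partial_th=\eps\Delta h-(\hat b+\eps\nabla U)\cdot\nabla h-rh .
\]
First let $k$ be continuous with compact support in $(0,\infty)$, and put $\sigma=\rho\,(\Phi_k(h)-\Phi_k(0))$. The chain rule gives
\[
\partial_t\sigma-\G^*\sigma=-\eps k(h)|\nabla h|^2\rho-r\,\Theta_k(h)\rho,
\]
and we have $|\sigma|+\Theta_k(h)\rho\le C\hat\rho$. Multiply by $\chi_R$ and integrate over $[0,t]\times\R^d$.

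The term containing $\G^*$ is bounded by $C\int_0^1\E|\G\chi_R(X_t)|dt$, which tends to zero as $R\to\infty$. To see this, note that the growth conditions give $\G\chi_R\ge-C\mathbf 1_{\{|x|\ge R\}}$ for $R\ge1$, so the integral of the negative part tends to zero. The signed integral equals $\E\chi_R(X_1)-\E\chi_R(X_0)$, which also tends to zero. The other terms converge by monotone or dominated convergence. This proves the integrated identity for such $k$.

Each $k$ in the statement is an increasing limit of such functions and satisfies $\Theta_k(h)\le h$. A second application of monotone and dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lsi}]
Assume $L_{2/3}<\infty$, and let $\ell_{2/3}(t)$ be its integrand. For $k(u)=1/u$ we have $\int\Phi_k(h_t)\rho_t=H_t:=D_{\mathrm{KL}}(\hat\rho_t\|\rho_t)$. Lemma~\ref{lem:balance} and $\mathrm{LSI}(\lambda)$ applied to $\sqrt{h_t}$ give
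\[
\dot H_t\le-2\lambda\eps H_t-\E[r_t(X_t)].
\]
By \eqref{eq:Kdot} and \eqref{eq:cond}, $-\E[r_t(X_t)]=\E[(1/h_t(X_t)-1)\hat r_t(X_t)]$. Inequality \eqref{eq:cs}, with $1/h_t(X_t)$ in place of $w_t$, bounds this by $\sqrt{2H_t\ell_{2/3}(t)}$. Now apply \eqref{eq:ode} with $\mu=\lambda\eps$.

For optimality, take $d=1$, $U_t=\frac\lambda2(x-\xi_t)^2$ with $\dot\xi_t=ae^{-\lambda\eps(1-t)}$, $\hat b=0$, and $\hat F=F$. Let $I=\int_0^1e^{-2\lambda\eps(1-t)}dt$. The walkers are Gaussian with variance $1/\lambda$. Their mean lags behind $\xi_t$ by $O(a)$, and by exactly $aI$ at $t=1$. Thus $\KL=\frac12\lambda a^2I^2$ and $L_{2/3}=\lambda a^2I+O(a^4)$. The ratio tends to $I/2$ as $a\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Assume $L<\infty$ and let $\ell(t)=\E|r_t(X_t)|^2$. By \eqref{eq:r},
\begin{equation}\label{eq:logw}
\E[(\log w_t)^2]\le L\qquad\text{for all }t .
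\end{equation}
We split $\KL=\int(h_1\log h_1-h_1+1)\rho_1$ according to the sign of $h_1-1$.

\emph{The excess.} The function $\varphi_-=\varphi\mathbf 1_{(0,1)}$ is convex, and $\varphi_-(w)\le\frac12(\log w)^2$. By \eqref{eq:cond}, the set $\{h_1>1\}$ contributes
\[
\E[\varphi_-(1/h_1(X_1))]\le\E[\varphi_-(w_1)]\le L/2 .
\]

\emph{The deficit.} Let $f_t=(1-h_t)_+$ and $y_t=\int f_t^2\rho_t$. Since $h\log h-h+1\le(1-h)^2$, the set $\{h_1\le1\}$ contributes at most $y_1$. Conservation of mass and Jensen's inequality give
\[
y_t\le\int f_t\rho_t=\int(h_t-1)_+\rho_t=\E[(1-1/h_t(X_t))_+]\le\E[(1-w_t)_+]\le\sqrt L .
\]
Apply Lemma~\ref{lem:balance} with $k=2\cdot\mathbf 1_{\{u<1\}}$, for which $\Phi_k(h)=(1-h)_+^2$ and $\Theta_k(h)=\min(h,1)^2\le h$. Together with \eqref{eq:sp}, it gives for a.e.\ $t\ge\frac12$
\[
\dot y_t\le-2\eps\int|\nabla f_t|^2\rho_t+\sqrt{\ell(t)}\le-\frac{2\eps}s(y_t-\beta L)+\sqrt{\ell(t)} .
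\]
By Gr\"onwall and Cauchy-Schwarz,
\[
y_1\le e^{-\eps/s}\sqrt L+\beta L+\tfrac12\sqrt{sL/\eps}.
\]
Since $e^{-u}\le1/(2\sqrt u)$ for $u>0$, this proves \eqref{eq:upper}.

\emph{The log-Sobolev case.} For $f\ne0$ let $y=\int f^2\rho_t$ and $n=\int|f|\rho_t$. Jensen's inequality for the density $f^2\rho_t/y$ gives $\mathrm{Ent}_{\rho_t}(f^2)\ge y\log(y/n^2)$. Using $\log u\ge1-1/u$ at $u=y\sqrt L/n^2$, we get
\[
\mathrm{Ent}_{\rho_t}(f^2)\ge My-n^2/\sqrt L .
\]
So \eqref{eq:sp} holds with $s=2/(\lambda M)$ and $\beta=1/(M\sqrt L)$, and \eqref{eq:upperlsi} follows.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:modulus} and~\ref{prop:ends}}\label{app:lower}

Throughout, the path has tails of order $p$. In particular, $\kappa|x|^p-C\le U_t\le C\jx^p$ and $F$ is smooth. The positive constants $\kappa,C$ are uniform in $t$ and may change from line to line. We write $\asymp$ for two-sided bounds with such constants.

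We repeatedly use the following consequence of It\^o's formula, localization, and Fatou's lemma. If $V,f\ge0$ and $(\partial_t+\G)V\le-\mu V+f$ on $[t',t]\times\R^d$, then
\begin{equation}\label{eq:lyap}
\E V_t(X_t)\le e^{-\mu(t-t')}\E V_{t'}(X_{t'})+\int_{t'}^te^{-\mu(t-u)}\E f_u(X_u)\,du .
\end{equation}
The first lemma is of a standard type \cite{wang}. We include a proof to have uniformity in $t$.

\begin{lemma}\label{lem:sp}
For all large $R$, \eqref{eq:sp} holds with $s=CR^{2-2p}$ and $\beta=e^{CR^p}$.
\end{lemma}

\begin{proof}
By truncation we may assume that $f$ has compact support. Put $g=f\sqrt{\rho_t}$. Integration by parts and \eqref{eq:tails} give
\[
\int|\nabla f|^2\rho_t=\int\Big[|\nabla g|^2+\big(\tfrac14|\nabla U_t|^2-\tfrac12\Delta U_t\big)g^2\Big]\ge\int\Big[|\nabla g|^2+(\kappa|x|^{2p-2}-C)g^2\Big].
\]
Cover $\{|x|\le R\}$ by the grid cubes $Q$ of side $R^{1-p}$ that meet it. The Poincar\'e inequality on each cube gives
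\[
\int_Qg^2\le CR^{2-2p}\int_Q|\nabla g|^2+R^{d(p-1)}\Big(\int_Q|g|\Big)^2,
\]
and $|g|\le e^{CR^p}|f|\rho_t$ on these cubes. Outside the ball we use $1\le R^{2-2p}|x|^{2p-2}$. Summing,
\[
\int f^2\rho_t\le CR^{2-2p}\int(|\nabla f|^2+f^2)\rho_t+e^{CR^p}\Big(\int|f|\rho_t\Big)^2 .
\]
For large $R$, the $f^2$ term on the right is absorbed by the left side.
\end{proof}

\begin{lemma}\label{lem:exact}
There is an admissible drift $b$ with $\partial_t\rho_t+\nabla\cdot(b_t\rho_t)=0$.
\end{lemma}

\begin{proof}
For $x\ne0$, let $e=x/|x|$ and
\[
j_t(x)=\frac{x}{|x|^d}\int_{|x|}^\infty\partial_t\rho_t(ue)\,u^{d-1}du .
\]
This field is smooth away from the origin, where $\nabla\cdot j_t=-\partial_t\rho_t$. For large $u$, \eqref{eq:tails} gives
\[
|\partial_t\rho_t(ue)|u^{d-1}\le Cu^{p+d-1}\rho_t(ue)\le-C\,\partial_u\big(u^d\rho_t(ue)\big).
\]
Hence $|j_t|\le C|x|\rho_t$ for large $|x|$.

The function $-\partial_t\rho_t-\nabla\cdot((1-\chi)j_t)$ is smooth, is supported in $\{|x|\le2\}$, and has integral zero. By the compactly supported Poincar\'e lemma \cite[\S4]{bott}, it equals $\nabla\cdot j'_t$ for a smooth compactly supported field $j'_t$. This field is built by integrating one coordinate at a time, so it is smooth in $t$ and supported in a fixed cube. Take $b=((1-\chi)j+j')/\rho$.
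\end{proof}

The next construction makes the residual look like a negative constant to the walkers. The positive part of the residual, which restores its zero mean under $\rho_t$, is placed in a region that a strong restoring force keeps nearly empty. Define
\[
J_t(x)=\int_0^1\rho_t(ux)u^{d-1}du,\qquad v_t(x)=-\frac{J_t(x)}{\rho_t(x)}\,x .
\]
Then $v$ is smooth, and $\nabla\cdot(v_t\rho_t)=-\int_0^1\partial_u(u^d\rho_t(ux))du=-\rho_t$. We also have $\kappa\jx^{-d}\le J_t\le C$. In particular $J_t/\rho_t\ge\kappa$.

\begin{lemma}[Hidden source]\label{lem:hidden}
Let $\eps\ge0$. Let $c_t\ge0$ be smooth and vanish on $[0,t_0]$ for some $t_0>0$. For $R\ge1$, consider the admissible drift
\begin{equation}\label{eq:bR}
\hat b^R_t=b_t+c_t\,\chi_{3R}\,v_t-R^{p+1}(1-\chi_R)\,x .
\end{equation}
Each moment of $X_t$ is bounded uniformly in $t$, $R$, and $c$. For fixed $c$,
\[
\sup_t\E|r_t(X_t)+c_t|^2\to0\qquad\text{as }R\to\infty .
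\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $\eps$. Both terms added to $b$ point toward the origin. Hence $\G\jx^n\le Cn^2\jx^n$ for $n\ge2$, uniformly in $R$ and $c$. Since $\int\jx^n\rho_0\le e^{Cn^2}$, the moment bounds follow from \eqref{eq:lyap}.

Now let $R$ be large, and put $n=\lceil R^p\rceil$, $u=(|x|-2R)_+$, and $V=u^n$. On $\{|x|>2R\}$ we have $\G|x|\le-\frac12R^{p+1}|x|$. Using $u^{n-2}\le1+u^n$ and $\eps n\le\frac14R^{p+1}$, we get
\[
\G V\le-\tfrac12nR^{p+1}u^n+\eps n^2u^{n-2}\le-\tfrac14nR^{p+1}V+\eps n^2 .
\]
For $t\ge t_0$ and large $R$, \eqref{eq:lyap} therefore gives
\[
\E V(X_t)\le e^{Cn^2-nR^{p+1}t_0/4}+4\eps nR^{-p-1}\le1 .
\]
By Markov's inequality,
\begin{equation}\label{eq:empty}
\PP(|X_t|\ge3R)\le e^{-R^p\log R},\qquad t\ge t_0 .
\end{equation}
From \eqref{eq:r} and \eqref{eq:bR},
\[
r_t+c_t=c_t(1-\chi_{3R})+c_t\,v_t\cdot\nabla\chi_{3R}-R^{p+1}\rho_t^{-1}\nabla\cdot\big((1-\chi_R)x\rho_t\big).
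\]
Since $|v_t|\le e^{CR^p}$ on $\{|x|\le6R\}$, this implies
\[
|r_t+c_t|\le c_t\,e^{CR^p}\mathbf 1_{\{|x|\ge3R\}}+C\jx^{2p+1}\mathbf 1_{\{|x|\ge R\}} .
\]
Both terms tend to zero in $L^2(\hat\rho_t)$, uniformly in $t$. For the first, use \eqref{eq:empty} and the fact that $c_t=0$ for $t\le t_0$. For the second, use the moment bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modulus}]
\emph{The case $\eps=0$.} The flow is invertible, so $w_1$ is a function of $X_1$ and \eqref{eq:dpi} is an equality. Thus
\[
\KL=-\int_0^1\E[r_t(X_t)]\,dt\le\sqrt{L_0[\hat b,F]} .
\]
For the drifts \eqref{eq:bR}, the divergence tends to $\int_0^1c_t\,dt$ and the loss tends to $\int_0^1c_t^2\,dt$. We can choose $c$ with $\int c^2<L$ and $\int c$ arbitrarily close to $\sqrt L$. Hence $\omega_0(L)=\sqrt L$.

\emph{Upper bound for $\eps>0$.} Put $\Lambda=\log^{2-2/p}(1/L)$. In Lemma~\ref{lem:sp}, choose $R$ so that $\beta=L^{-1/4}$. Then $s\le C/\Lambda$, and \eqref{eq:upper} gives
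\[
\omega_\eps(L)\le2L^{3/4}+C\sqrt{L/(\eps\Lambda)} .
\]
The second term dominates for small $L$.

\emph{Lower bound for $\eps>0$.} Here constants depend only on the path. For a constant $\alpha\in(0,1)$ to be chosen, set
\[
\tau=\frac1{(1+\eps)\Lambda},\qquad\bar c=\frac12\sqrt{L/\tau},\qquad a=\alpha\bar c\,\tau=\frac\alpha2\sqrt{L\tau}.
\]
As $L\to0$ we have $\tau\to0$, $a\to0$, and eventually $L\le a$. Take a smooth $c_t\in[0,\bar c]$ that vanishes for $t\le1-2\tau$ and equals $\bar c$ for $t\ge1-\tau$. Then $\int c^2\le L/2$, so $L_0[\hat b^R,F]\le L$ for large $R$. We will show that $\hat b^R$ depletes a set of target probability $\asymp a$.

\emph{Step 1: a coordinate for the tail mass.} Let $m_t(x)=\jx^{d-p}\rho_t(x)$. By \eqref{eq:tails} and the lower bound on $J_t$, outside a fixed ball we have
\begin{equation}\label{eq:m}
-x\cdot\nabla m_t\asymp|x|^d\rho_t,\qquad v_t\cdot\nabla m_t\ge\kappa .
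\end{equation}
For small $a$, the set $\{m_t\le2a\}$ lies outside that ball. Along the ray in a unit direction $e$, the first relation reads $-\partial_um_t(ue)\asymp u^{d-1}\rho_t(ue)$. Since $m_t\to0$ at infinity, integration in polar coordinates gives
\begin{equation}\label{eq:mass}
\rho_t(\{m_t\le a\})\asymp a\qquad\text{for all small }a .
\end{equation}
Combining this with \eqref{eq:jar}, \eqref{eq:logw}, and $L\le a$, we obtain
\begin{equation}\label{eq:occupancy}
\PP(m_t(X_t)\le2a)\le2\rho_t(\{m_t\le2a\})+\PP(w_t<\tfrac12)\le Ca+\frac{L}{\log^22}\le Ca .
\end{equation}

\emph{Step 2: a test function.} Let $g(u)=(2-u)_+^3$ and $\psi_t=g(m_t/a)$. On $[0,\infty)$, the function $g$ is $C^2$ with $0\le g\le8$ and $g'\le-g$, and $g\ge1$ on $[0,1]$.

Let $\G^0$ be the generator with the exact drift $b$. We use \eqref{eq:tails}, $|b_t|\le C\jx$, and $p\le2p-2$. Where $m$ is small, they give
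\[
|(\partial_t+\G^0)m|+\eps\frac{|\nabla m|^2}m\le C(1+\eps)\,m\jx^{2p-2}\le C(1+\eps)\,m\log^{2-2/p}(1/m).
\]
The last expression is increasing in $m$ near zero. Since $a\ge L$, it is at most $Ca/\tau$ on $\{m\le2a\}$. Therefore
\[
(\partial_t+\G^0)\psi=\frac{g'}a(\partial_t+\G^0)m+\eps\frac{g''}{a^2}|\nabla m|^2\le\frac C\tau\mathbf 1_{\{m\le2a\}} .
\]
By \eqref{eq:m}, $x\cdot\nabla\psi\ge0$ and $v\cdot\nabla\psi\le-\kappa\psi/a$. We add the two extra drifts in \eqref{eq:bR} and use $\bar c/a=1/(\alpha\tau)$. For $t\ge1-\tau$ this gives
\[
(\partial_t+\G)\psi\le-\frac{\kappa}{\alpha\tau}\psi+\frac C\tau\mathbf 1_{\{m\le2a\}}+\frac{8\kappa}{\alpha\tau}\mathbf 1_{\{|x|\ge3R\}} .
\]

\emph{Step 3: depletion.} Let $B=\{m_1\le a\}$. Apply \eqref{eq:lyap} on $[1-\tau,1]$, together with \eqref{eq:occupancy} and \eqref{eq:empty}. As $R\to\infty$,
\[
\hat\rho_1(B)\le\E\psi_1(X_1)\le Ca\big(e^{-\kappa/\alpha}+\alpha\big)+o(1).
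\]
By \eqref{eq:mass}, we can fix $\alpha$, depending only on the path, so that $\hat\rho_1(B)\le\frac12\rho_1(B)$ for small $L$ and then large $R$. The function $\Phi(h)=h\log h-h+1$ is nonnegative and convex, and it decreases on $[0,1]$. Jensen's inequality on $B$ gives
\[
\KL\ge\rho_1(B)\,\Phi(\tfrac12)\ge\kappa\sqrt{L\tau},
\]
which is the lower bound in \eqref{eq:modulus}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ends}]
Constants may now depend on $\eps$.

\emph{The case $\theta=0$.} Use \eqref{eq:bR} with $c_t=\bar c$ on $[\frac12,1]$, and put $\hat F_t=F_t+\int_0^tc_s\,ds$. Then $\hat r=r+c$, so $L_0[\hat b^R,\hat F]\to0$ as $R\to\infty$ by Lemma~\ref{lem:hidden}. Since $x\cdot v_t\le-\kappa|x|^2$, for $t\ge\frac12$ we have
\[
\G|x|^2\le-2\kappa\bar c\,|x|^2+C\jx^2+2\kappa\bar c\,|x|^2\mathbf 1_{\{|x|\ge3R\}} .
\]
By \eqref{eq:lyap} and the uniform moment bounds, $\limsup_{R\to\infty}\E|X_1|^2\le C/\bar c$. Let $\bar c\to\infty$, and let $R\to\infty$ sufficiently fast. Then the loss tends to zero, while $\hat\rho_1$ converges weakly to a point mass. The KL divergence tends to infinity by lower semicontinuity.

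\emph{The case $\theta=1$.} For $R\ge2$ and $R'>5R$, take $\hat F=F$ and
\[
\hat b_t=b_t+\chi_{R'}(1-\chi_R)\big(|x|^2x+\eps\nabla U_t-b_t\big).
\]
This is a compactly supported perturbation of $b$, so it is admissible. By \eqref{eq:r}, \eqref{eq:tails}, and $\nabla\cdot(b\rho)=-\partial_t\rho$, we have $|r_t|\le C\jx^{2p+2}\mathbf 1_{\{|x|\ge R\}}$ uniformly in $R$ and $R'$. Thus $L_1[\hat b,F]\to0$ as $R\to\infty$, uniformly in $R'$.

Consider the event that $|X_0|\ge3R$ and $\sqrt{2\eps}\sup_t|W_t|\le1$. Its probability $\pi_R$ is positive and does not depend on $R'$. On this event the $C^1$ path $Y_t=X_t-\sqrt{2\eps}\,W_t$ satisfies
\[
\frac{d}{dt}|Y_t|=|X_t|^2\,X_t\cdot\frac{Y_t}{|Y_t|}\ge(|Y_t|-1)^3\qquad\text{whenever }2R+1\le|Y_t|\le R'-1 .
\]
Hence $|Y_t|\ge R'-1$ by time $\frac12(3R-1)^{-2}<1$, and $|Y_t|$ cannot later fall below this level. It follows that $\PP(|X_1|\ge R'-2)\ge\pi_R$. The data processing inequality gives
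\[
\KL\ge\pi_R\log\frac1{\rho_1(\{|x|\ge R'-2\})}-\log2,
\]
which tends to infinity as $R'\to\infty$. To finish, let $R\to\infty$, and let $R'\to\infty$ sufficiently fast.
\end{proof}

\end{document}
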